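\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\KN}{K_{\mathbf{N}}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\zero}{\mathbf{0}_n}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\vb}[1]{\mathbf{#1}}

\begin{document}

\title{The Linear Regime of Noisy Permutation Recovery: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of deciding how the entries of an isotropic Gaussian vector were ordered before correlated Gaussian noise was added. Jeong, Dytso, Cardone and Poor gave five equivalent descriptions of the \emph{linear regime}, in which the best decision is obtained by sorting a fixed linear function of the observation. Their proof takes nine lemmas and relies on Steiner symmetrization and on comparing $n$-dimensional volumes.

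The whole theorem is proved here from two elementary facts. The probability that three centered jointly Gaussian variables occur in a given order is an angle of a triangle, divided by $360^\circ$. In the linear regime all these triangles are therefore equilateral, which determines the form of the posterior covariance. Conversely, a posterior with such a covariance is ordered like a vector with independent entries of equal variance, and exchanging two neighbors identifies its most likely orders.
\end{abstract}

\section{Introduction}
A system that receives perturbed data, for instance ratings to which noise was added for privacy, often needs only the ranking of the original values. There are $n!$ candidate rankings of $n$ values, so it matters when the most probable one can be found by a linear map and a sort. For Gaussian data and noise, Jeong, Dytso, Cardone and Poor~\cite[Theorem~1]{JDCP} determined exactly which noise covariance matrices allow this.

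The question addressed here is how much geometry their theorem needs. The answer is that triangles in a plane suffice.

\subsection{Related Work}
The case of isotropic noise was treated in~\cite{JDCP0}, and general covariance matrices in~\cite{JDCP}. Later work studies the error probability~\cite{JDC1} and privacy~\cite{JDC2}. The only earlier proof of the five-way equivalence that we know is the one in~\cite{JDCP}, which occupies Section~V and eight appendices of that paper. We keep three of its ideas: examining the observation $\zero$, using the symmetry $\vb y\mapsto-\vb y$, and adapting a basis to reach the block form in condition 4) below.

The optimality of ranking by conditional means is an older subject in statistics. Portnoy~\cite{Portnoy} gave sufficient conditions, and Nomakuchi and Sakata~\cite{NS} characterized the relevant conditional covariances for elliptically contoured laws. We describe these two papers from memory and have not compared their proofs with ours. In particular, we claim no priority for the equivalence of conditions 5) and 6) below.

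The tools we use are also known. The expression of a bivariate Gaussian orthant probability as an angle is due to Sheppard~\cite{Sheppard}. Cherapanamjeri, Daskalakis, Farina and Mohammadpour~\cite[Section~4]{CDFM} use planar sectors to show that the rankings of triples identify a Gaussian law, up to a common random shift of the entries and a scaling. Our implication $2)\Rightarrow6)$ is a special case of that result, for which we give a short direct argument. Condition 6) is the sphericity condition of the analysis of variance, whose equivalent forms appear in Huynh and Feldt~\cite{HF}.

Independent Gaussian variables of equal variance are most likely to be ordered as their means; see Palmer, Hill and Scheding~\cite[Theorem~1]{PHS} and de Castro~\cite[Section~3]{deCastro}. Comparisons of this kind go back at least to Savage~\cite{Savage}. We prove the fact by the usual exchange argument for the rearrangement inequality~\cite[Chapter~X]{HLP}.

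\subsection{Contributions}
The contribution is a short proof of the complete theorem of~\cite{JDCP}. None of the results above is assumed. The simplifications are the following.
\begin{enumerate}
\item For necessity, \cite{JDCP} converts probabilities into volumes, symmetrizes an ellipsoid, slices it, and compares the cones that contain its longest and shortest axes (Lemmas~2--5 and~9 there). We replace all of this by the computation of one planar angle.
\item For sufficiency, \cite{JDCP} argues with reflections between linearly transformed cones (Lemmas~7 and~8 there). We subtract the average of the entries and exchange two neighbors. The resulting inequality is strict, so it gives the decision regions exactly, boundaries included.
\item The geometric and matrix conditions of the theorem become restatements of a single identity. No Schur complement or computation of the spectrum of the block matrix is needed.
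\end{enumerate}

\subsection{Paper Organization}
The model is set up in Section~\ref{sec:model}, and its decision regions are expressed through the posterior law in Section~\ref{sec:regions}. The theorem is stated and discussed in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} is a brief summary.

\section{Notation and Problem Formulation}
\label{sec:model}
\noindent\textbf{Notation.} Throughout, $n\ge2$. We write $I_n$ for the identity matrix, $\zero$ and $\one$ for the vectors of zeros and ones, and $\Bc^n$ for the closed unit ball of $\mathbb R^n$. For symmetric matrices, $A\prec B$ means that $B-A$ is positive definite. The vector $\vb Z$ has law $\Nc(\zero,I_n)$. Angles are measured in degrees, and $\pi$ always denotes a permutation. Let
\[
\Wc=\{\vb x\in\mathbb R^n:\one^T\vb x=0\},\qquad P=I_n-\tfrac1n\one\one^T .
\]
Thus $P$ is the orthogonal projection onto $\Wc$. It subtracts the same number from every entry of a vector, so it preserves the order of the entries. \hfill$\square$

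\medskip
The data $\vb X\sim\Nc(\zero,I_n)$ and the noise $\vb N\sim\Nc(\zero,\KN)$ are independent, and $\KN$ is positive definite. The decoder sees $\vb Y=\vb X+\vb N$. It must decide which of the convex cones
\[
\Hc_\pi=\{\vb x\in\mathbb R^n: x_{\pi_1}\le x_{\pi_2}\le\dots\le x_{\pi_n}\},\qquad \pi\in\Pc,
\]
contains $\vb X$, where $\Pc$ is the set of permutations of $\{1,\dots,n\}$.

\section{Optimal Decision Regions}
\label{sec:regions}
For an observation $\vb y$, put
\[
\muv=(\KN+I_n)^{-1}\vb y,\qquad
\Sigma=(\KN^{-1}+I_n)^{-1}=I_n-(\KN+I_n)^{-1}.
\]
The two expressions for $\Sigma$ show that
\begin{equation}\label{eq:bounds}
0\prec\Sigma\prec I_n .
\end{equation}
The vector $\vb X-(\KN+I_n)^{-1}\vb Y$ has covariance $\Sigma$. It is jointly Gaussian and uncorrelated with $\vb Y$, and hence independent of $\vb Y$. So the law of $\vb X$ given $\vb Y=\vb y$ is $\Nc(\muv,\Sigma)$, and the posterior probability of $\Hc_\pi$ is
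\begin{equation}\label{eq:post}
p_\pi(\vb y)=\Pr\bigl(\muv+\Sigma^{1/2}\vb Z\in\Hc_\pi\bigr).
\end{equation}
Equal entries occur with probability zero, so these $n!$ numbers sum to one. The error probability is minimized by choosing a largest one. This gives the optimal decision regions
\begin{equation}\label{eq:regions}
\Rc_\pi=\{\vb y\in\mathbb R^n: p_\pi(\vb y)\ge p_\tau(\vb y)\text{ for all }\tau\in\Pc\}.
\end{equation}
They are the sets $\Rc_{\pi,\KN}$ of~\cite[Section~III]{JDCP}, where both sides of each inequality are multiplied by the positive density of $\vb Y$ at $\vb y$. Note that $\vb y$ lies in all the regions exactly when all the $p_\pi(\vb y)$ are equal.

\section{Main Result and Discussion}
\label{sec:main}
Conditions 1)--5) below are those of~\cite[Theorem~1]{JDCP}. Condition 6) is added because the proof passes through it.

\begin{theorem}\label{thm:main}
For every $n\ge2$ and every positive definite $\KN$, each of the following statements implies all the others.
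\begin{enumerate}
\item There are $A\in\mathbb R^{n\times n}$ and $\vb b\in\mathbb R^n$ such that $\Rc_\pi=A\Hc_\pi+\vb b$ for every $\pi\in\Pc$.
\item $\zero\in\Rc_\pi$ for every $\pi\in\Pc$.
\item The orthogonal projection of the ellipsoid $\Sigma^{1/2}\Bc^n$ onto $\Wc$ is an $(n-1)$-dimensional ball of some radius $r\in(0,1)$.
\item There are an orthogonal matrix $Q$ with last column $\one/\sqrt n$, numbers $\gamma,a\in(0,1)$, and a real number $v$ with $v^2<\min\{a\gamma,(1-a)(1-\gamma)\}$, such that
\begin{equation}\label{eq:block}
\Sigma=Q\begin{bmatrix}\gamma I_{n-2}&0\\0&S\end{bmatrix}Q^T,
\qquad S=\begin{bmatrix}\gamma&v\\v&a\end{bmatrix}.
\end{equation}
\item $\Rc_\pi=(\KN+I_n)\Hc_\pi$ for every $\pi\in\Pc$.
\item $P\Sigma P=\gamma P$ for some real number $\gamma$.
\end{enumerate}
\end{theorem}

A symmetric matrix is determined by its quadratic form, so 6) is the same as
\begin{equation}\label{eq:form}
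\vb w^T\Sigma\vb w=\gamma\quad\text{for every unit vector }\vb w\in\Wc .
\end{equation}
By~\eqref{eq:bounds}, such a $\gamma$ automatically lies in $(0,1)$.

\begin{remark}
In~\cite{JDCP} the radius in 3) is also called $\gamma$. The constants in 3) and 4) are quantified separately, so renaming one does not change the theorem. The proof shows that they are related by $r=\sqrt\gamma$.
\end{remark}

The next two subsections record by-products and are not used in the proof.

\subsection{An Entrywise Test for Linearity}
Condition 6) holds if and only if $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$, the posterior variance of $X_i-X_j$, is the same for all $i\ne j$. One direction is~\eqref{eq:form} applied to the normalized difference of two coordinate vectors. The other is the last step of Section~\ref{sec:26}.

Two consequences found in~\cite{JDCP} follow at once. For $n=2$ there is only one pair, so every $\KN$ passes the test. For $n>2$ and diagonal $\KN$, the test reads $\Sigma_{ii}+\Sigma_{kk}=\Sigma_{jj}+\Sigma_{kk}$ for distinct $i,j,k$, so it holds exactly when $\KN$ is a multiple of $I_n$.

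\subsection{Correlated Data}
Suppose instead that $\vb X\sim\Nc(\zero,K_{\vb X})$ with $K_{\vb X}$ positive definite. Then~\eqref{eq:post} holds with $\Sigma=(\KN^{-1}+K_{\vb X}^{-1})^{-1}$ and $\muv=(\KN K_{\vb X}^{-1}+I_n)^{-1}\vb y$. Sections~\ref{sec:12}--\ref{sec:65} use only that $\Sigma$ is positive definite and that $\vb y\mapsto\muv$ is linear and invertible. Hence 1), 2), 5) and 6) remain equivalent for the regions~\eqref{eq:regions}, with the matrix $\KN K_{\vb X}^{-1}+I_n$ in 5).

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
We establish
\[
1)\Rightarrow2)\Rightarrow6)\Rightarrow5)\Rightarrow1)
\qquad\text{and}\qquad
3)\Leftrightarrow6)\Leftrightarrow4).
\]
For $5)\Rightarrow1)$, take $A=\KN+I_n$ and $\vb b=\zero$.

\subsection{Proof of the Implication $1)\Rightarrow2)$}
\label{sec:12}
Each $\Rc_\pi=A\Hc_\pi+\vb b$ is convex and contains $\vb b$. In particular, all the $p_\pi(\vb b)$ are equal. Since $-\vb Z$ has the same law as $\vb Z$, equation~\eqref{eq:post} gives $p_\pi(-\vb b)=p_{\bar\pi}(\vb b)$, where $\bar\pi$ is $\pi$ read backwards. So all the $p_\pi(-\vb b)$ are equal too, and each $\Rc_\pi$ contains $-\vb b$. By convexity it contains the midpoint $\zero$.

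\subsection{Proof of the Implication $2)\Rightarrow6)$}
\label{sec:26}
Let $\vb s_1,\dots,\vb s_n$ be the columns of the symmetric matrix $\Sigma^{1/2}$, and let $\vb U=\Sigma^{1/2}\vb Z$. Then $U_i=\vb s_i^T\vb Z$ and $\Sigma_{ij}=\vb s_i^T\vb s_j$. The $\vb s_i$ are linearly independent, so any three of them form a nondegenerate triangle.

Take distinct $i,j,k$, and let $\theta$ be the angle at $\vb s_j$ of the triangle $\vb s_i\vb s_j\vb s_k$. The event $U_i\le U_j\le U_k$ is
\[
(\vb s_j-\vb s_i)^T\vb Z\ge0\quad\text{and}\quad(\vb s_k-\vb s_j)^T\vb Z\ge0 .
\]
The vectors $\vb s_j-\vb s_i$ and $\vb s_k-\vb s_j$ make an angle of $180^\circ-\theta$. In the plane that they span, the two inequalities therefore cut out a sector of opening $\theta$. The projection of $\vb Z$ onto that plane is a standard Gaussian vector, whose direction is uniform. Hence
\begin{equation}\label{eq:angle}
\Pr(U_i\le U_j\le U_k)=\frac{\theta}{360^\circ}.
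\end{equation}

By 2) and~\eqref{eq:post}, the $n!$ orders of $\vb U$ are equally likely. One sixth of them list $i,j,k$ in this order, so~\eqref{eq:angle} gives $\theta=60^\circ$. Thus every triangle $\vb s_i\vb s_j\vb s_k$ is equilateral.

It follows that all the distances $\|\vb s_i-\vb s_j\|$, $i\ne j$, are equal. Indeed, two segments with a common endpoint are sides of one triangle, and two disjoint segments $\vb s_i\vb s_j$ and $\vb s_k\vb s_l$ each share an endpoint with $\vb s_j\vb s_k$. For $n=2$ there is only one distance, so the conclusion holds there as well. Writing $2\gamma$ for the common squared distance, we have
\[
\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}=2\gamma,\qquad i\ne j .
\]
With $c_i=(\Sigma_{ii}-\gamma)/2$, this says that $\Sigma=\gamma I_n+\vb c\one^T+\one\vb c^T$. Since $P\one=\zero$, we obtain $P\Sigma P=\gamma P$.

\subsection{Proof of the Implication $6)\Rightarrow5)$}
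\label{sec:65}
Fix $\vb y$. By 6), the vectors $P(\muv+\Sigma^{1/2}\vb Z)$ and $P(\muv+\sqrt\gamma\,\vb Z)$ have the same law $\Nc(P\muv,\gamma P)$. Since $P$ preserves the order of the entries,
\begin{align}
p_\pi(\vb y)&=\Pr\bigl(\muv+\sqrt\gamma\,\vb Z\in\Hc_\pi\bigr)\notag\\
&=C\int_{x_1<\dots<x_n}
\exp\Bigl(-\frac{\|\vb x\|^2+\|\muv\|^2}{2\gamma}+\frac1\gamma\sum_{i=1}^n x_i\mu_{\pi_i}\Bigr)\,\mathrm d\vb x .
\label{eq:integral}
\end{align}
Here $x_i$ stands for entry number $\pi_i$ of $\muv+\sqrt\gamma\,\vb Z$, and the normalizing constant $C>0$ depends only on $n$ and $\gamma$.

If $\muv\notin\Hc_\pi$, then $\mu_{\pi_k}>\mu_{\pi_{k+1}}$ for some $k$. Exchanging $\pi_k$ and $\pi_{k+1}$ increases the sum in~\eqref{eq:integral} by
\[
(x_{k+1}-x_k)(\mu_{\pi_k}-\mu_{\pi_{k+1}})>0
\]
at every point of the domain of integration. So $\pi$ does not maximize $p_\pi(\vb y)$.

The maximum over the finite set $\Pc$ is therefore attained only at permutations with $\muv\in\Hc_\pi$. All such permutations give the same sequence $(\mu_{\pi_1},\dots,\mu_{\pi_n})$ and hence the same integral, so all of them attain it. We conclude that $\vb y\in\Rc_\pi$ if and only if $(\KN+I_n)^{-1}\vb y\in\Hc_\pi$, which is 5).

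\subsection{Proof of the Equivalence $3)\Leftrightarrow6)$}
The projected ellipsoid $P\Sigma^{1/2}\Bc^n$ is a compact convex subset of $\Wc$. It is symmetric about the origin, so if it is a ball, it is centered there. Its support function at a unit vector $\vb w\in\Wc$ is
\[
\max_{\|\vb z\|\le1}\vb w^TP\Sigma^{1/2}\vb z=\|\Sigma^{1/2}\vb w\|=\sqrt{\vb w^T\Sigma\vb w}.
\]
A compact convex set is determined by its support function, being the intersection of its supporting half-spaces. So the projection is a ball of radius $r$ in $\Wc$ exactly when this expression equals $r$ for all such $\vb w$. That is~\eqref{eq:form} with $\gamma=r^2$, and $r\in(0,1)$ corresponds to $\gamma\in(0,1)$.

\subsection{Proof of the Equivalence $4)\Leftrightarrow6)$}
Let $\vb q_n=\one/\sqrt n$. A matrix $Q=[\vb q_1\ \cdots\ \vb q_n]$ is orthogonal exactly when $\vb q_1,\dots,\vb q_{n-1}$ is an orthonormal basis of $\Wc$. For any such $Q$, condition 6) says that the upper left $(n-1)\times(n-1)$ block of $Q^T\Sigma Q$ is $\gamma I_{n-1}$. In particular, 4) implies 6).

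Conversely, assume 6). Write $P\Sigma\vb q_n=v\vb q_{n-1}$ with $v\in\mathbb R$ and a unit vector $\vb q_{n-1}\in\Wc$, which is arbitrary if $P\Sigma\vb q_n=\zero$. Complete it to an orthonormal basis $\vb q_1,\dots,\vb q_{n-1}$ of $\Wc$. For $i<n$,
\[
\vb q_i^T\Sigma\vb q_n=\vb q_i^TP\Sigma\vb q_n=v\,\vb q_i^T\vb q_{n-1}.
\]
So the last column of the symmetric matrix $Q^T\Sigma Q$ is $(0,\dots,0,v,a)^T$, where $a=\vb q_n^T\Sigma\vb q_n$. This proves~\eqref{eq:block}. By~\eqref{eq:bounds}, both $S$ and $I_2-S$ are positive definite. Their diagonal entries give $\gamma,a\in(0,1)$, and their determinants give $v^2<a\gamma$ and $v^2<(1-a)(1-\gamma)$. Hence 4) holds. One can even require $\det Q=1$, by changing the signs of $\vb q_{n-1}$ and $v$ if necessary. Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:conclusion}
The linear regime is decided by three entries at a time. Linearity makes all orders equally likely at the observation $\zero$, and by~\eqref{eq:angle} this makes the columns of $\Sigma^{1/2}$ the vertices of a regular simplex. As far as order is concerned, the posterior is then isotropic, and the optimal decisions are exactly the permutations that sort its mean.

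\begin{thebibliography}{99}

\bibitem{JDCP}
M.~Jeong, A.~Dytso, M.~Cardone, and H.~V. Poor, ``Recovering data permutations from noisy observations: The linear regime,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020. Numbering follows arXiv:2005.07812.

\bibitem{JDCP0}
M.~Jeong, A.~Dytso, M.~Cardone, and H.~V. Poor, ``Recovering structure of noisy data through hypothesis testing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.

\bibitem{JDC1}
M.~Jeong, A.~Dytso, and M.~Cardone, ``Retrieving data permutations from noisy observations: High and low noise asymptotics,'' arXiv:2105.03015, 2021.

\bibitem{JDC2}
M.~Jeong, A.~Dytso, and M.~Cardone, ``Ranking recovery under privacy considerations,'' \emph{Trans. Mach. Learn. Res.}, 2022.

\bibitem{Portnoy}
S.~Portnoy, ``Maximizing the probability of correctly ordering random variables using linear predictors,'' \emph{J. Multivariate Anal.}, vol.~12, 1982.

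\bibitem{NS}
K.~Nomakuchi and T.~Sakata, ``Characterization of conditional covariance and unified theory in the problem of ordering random variables,'' \emph{Ann. Inst. Statist. Math.}, vol.~40, 1988.

\bibitem{Sheppard}
W.~F. Sheppard, ``On the application of the theory of error to cases of normal distribution and normal correlation,'' \emph{Philos. Trans. Roy. Soc. London Ser. A}, vol.~192, 1899.

\bibitem{CDFM}
Y.~Cherapanamjeri, C.~Daskalakis, G.~Farina, and S.~Mohammadpour, ``Learning correlated reward models: Statistical barriers and opportunities,'' arXiv:2510.15839, 2025.

\bibitem{HF}
H.~Huynh and L.~S. Feldt, ``Conditions under which mean square ratios in repeated measurements designs have exact $F$-distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~65, 1970.

\bibitem{PHS}
A.~W. Palmer, A.~J. Hill, and S.~J. Scheding, ``Modelling resource contention in multi-robot task allocation problems with uncertain timing,'' arXiv:1607.04358, 2016.

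\bibitem{deCastro}
P.~M.~M. de~Castro, ``Finding most likely Delaunay triangulations of imprecise points is NP-hard,'' arXiv:2611.35020, 2026.

\bibitem{Savage}
I.~R. Savage, ``Contributions to the theory of rank order statistics---the `trend' case,'' \emph{Ann. Math. Statist.}, vol.~28, 1957.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.

\end{thebibliography}

\end{document}
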